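\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\title{Equidistant strings and prefix complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vyugin proved that for every $n$ and every sufficiently complex string $x$ there is a string $y$ such that the plain complexities $C(x|y)$ and $C(y|x)$ both equal $n+O(1)$. Muchnik, Shen and Vyugin extended this to any fixed number of pairwise equidistant strings. We show that both theorems are false for prefix complexity, and we find the asymptotically optimal error. Let $e(n)$ be the least $c$ such that all but finitely many $x$ have a $y$ with $K(x|y)$ and $K(y|x)$ in $[n,n+c]$. Then $e(n)\to\infty$ and $e(n)\sim K'(\Omega'[n])-n$, where $K'$ is prefix complexity relative to the halting problem and $\Omega'[n]$ consists of the first $n$ bits of the corresponding halting probability. The same holds for any fixed number of strings. A computable function $f$ bounds the error up to an additive constant if and only if $\sum_n2^{-f(n)}<\infty$. For two strings we also locate the failure: for some constant $b$, constant precision is possible whenever $n+b\log n\le K(x)\le 2^n/n^b$, while no constant works throughout the range $2^n\le K(x)\le n^32^n$.
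\end{abstract}

\bigskip
Given a string $x$ and a number $n$, can we find a string that is exactly $n$ bits away from $x$ in both directions? For plain complexity and sufficiently complex $x$ we can, with $O(1)$ precision. This was shown by Vyugin~\cite{vyugin}, and the game argument of Muchnik, Shen and Vyugin~\cite{msv} even makes $x$ a vertex of a regular simplex of any fixed dimension. Information distance, however, was introduced in~\cite{bglvz} in terms of \emph{prefix} complexity, which is usually the better choice when constant precision is wanted. So it is natural to ask what happens to these theorems for prefix complexity. We have not seen this question considered. It turns out that an unbounded error is unavoidable, and that its size is governed by Chaitin's number relative to the halting problem. In Section~\ref{sec:statement} we state this result. In Section~\ref{sec:upper} we prove the upper bound by a new construction of equidistant strings, and in Section~\ref{sec:lower} we prove the lower bound by a game. The remaining sections use the same game again. Section~\ref{sec:computable} describes all valid computable error bounds. Section~\ref{sec:few} shows that approximately symmetric neighbors can be scarce even if their distance is not prescribed. Section~\ref{sec:range} shows that, for two strings, the failure begins when the complexity of $x$ is about $2^n$.

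\section{The optimal error}\label{sec:statement}

We identify binary strings with natural numbers in the usual way; logarithms are binary. Fix an optimal machine $U(p,y)$ whose domain in $p$ is prefix-free for every condition $y$. It defines the prefix complexity $K(x|y)$. Plain complexity is denoted by $C$; see~\cite{suv} for the basic properties of both. ``Almost all strings'' means all but finitely many or, equivalently, all strings of sufficiently high complexity.

For $m\ge1$, let $e_m(n)$ be the least integer $c$ such that for almost every string $x_0$ there are strings $x_1,\ldots,x_m$ with
$$
n\le K(x_i|x_j)\le n+c\qquad\text{for all distinct } i,j\in\{0,\ldots,m\}.
$$
We write $e(n)$ for $e_1(n)$. Clearly $e(n)\le e_m(n)$.

By~\cite[Theorem~5]{msv}, the same quantity defined with $C$ is $O(\log(m+1))$, uniformly in $n$. Since $C(x|y)-O(1)\le K(x|y)\le C(x|y)+K(C(x|y))+O(1)$, it follows that
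$$
e_m(n)\le K(n)+O(\log(m+1)).
$$
We know of no better upper bound, and of no lower bound, in the literature. Romashchenko and Shen~\cite{rs} found a topological proof of Vyugin's theorem for strings whose complexity is polynomial in $n$. Their method works for $K$ as well (see Section~\ref{sec:range}), so one might expect $e(n)$ to be bounded. The closest negative result is due to Bauwens~\cite{bauwens,bauwens2}: the length of the shortest prefix-free program that converts $x$ and $y$ into each other can exceed $\max(K(x|y),K(y|x))$ by an unbounded amount. That result compares two distances for one specially constructed pair. Here we need a string $x$ for which every $y$ fails.

Let $K'$ be prefix complexity with the oracle $\mathbf 0'$. Let $\Omega$ and $\Omega'$ be the halting probabilities of optimal prefix-free machines without and with this oracle. For a real $\beta\in[0,1]$, let $\beta[n]$ be the pair $(n,\lfloor2^n\beta\rfloor)$; for $\beta<1$ we identify it with the string of the first $n$ binary digits of $\beta$. Put
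$$
E(n)=K'(\Omega'[n])-n.
$$

\begin{theorem}\label{th:main}
For all $n$ and all $m\ge1$, with constants that do not depend on $n$ and $m$,

\textup{(a)}~$e_m(n)\le E(n)+O(\log(m+1))$;

\textup{(b)}~$E(n)\le e(n)+2\log(e(n)+1)+O(1)$.

\noindent
Consequently, for every fixed $m$ we have $e_m(n)\to\infty$ and $e_m(n)/E(n)\to1$ as $n\to\infty$.
\end{theorem}

So the prefix version of Vyugin's theorem fails on every infinite set of values of $n$. Allowing a two-sided error does not help, since $[n-c,n+c]$ is an interval of length $2c$ that starts at $n-c$.

We use the following known results.
\begin{itemize}
\item[(F1)] \emph{Coding theorem} (see~\cite{suv}). If $w(x,y)\ge0$ is lower semicomputable and $\sum_xw(x,y)\le1$ for all $y$, then $w(x,y)\le2^{-K(x|y)+O(1)}$.
\item[(F2)] $\limsup_{t\to\infty}K(u|t)=K'(u)+O(1)$ (Bienvenu, Muchnik, Shen and Vereshchagin~\cite[Theorem~2.2]{bmsv}).
\item[(F3)] \emph{Ample excess lemma} (Miller and Yu~\cite{miller-yu}). If $\beta$ is Martin-L\"of random, then the series $\sum_n2^{n-K(\beta[n])}$ converges. This applies to $\Omega$. The relativized version applies to $\Omega'$ and gives $\sum_n2^{-E(n)}<\infty$; in particular, $E(n)\to\infty$.
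\item[(F4)] If $\beta$ is lower semicomputable relative to $\mathbf 0'$, then $K'(\beta[n])\le K'(\Omega'[n])+O(1)$. This follows from the Solovay completeness of halting probabilities, relativized; see~\cite[Chapter~9]{dh}.
\item[(F5)] If $\beta$ is Martin-L\"of random relative to $\mathbf 0'$, then $C(\beta[t])\ge t-O(1)$ for infinitely many $t$ (Miller~\cite{miller}; Nies, Stephan and Terwijn~\cite{nst}).
\end{itemize}
The last assertion of Theorem~\ref{th:main} follows from (a), (b) and (F3). Note also that $E(n)\le K'(n)+O(1)\le K(n)+O(1)$, so (a) implies the bound derived above from~\cite{msv}. Unlike~\cite{msv}, however, we give no explicit bound for the complexity of the exceptional strings $x_0$.

\section{Exhausted conditions}\label{sec:upper}

In this section we prove Theorem~\ref{th:main}(a). The difficulty in choosing a partner $y$ for $x$ is that a short program mapping $y$ to $x$ may be discovered after the choice is made. We avoid it by using conditions $y$ that have no room left for new short programs. Let
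$$
\omega(y)=\sum_x2^{-K(x|y)},\qquad L=\limsup_{y\to\infty}\omega(y).
$$
The numbers $\omega(y)$ are uniformly lower semicomputable and do not exceed $1$. If a rational $q$ is slightly less than $L$, we can enumerate infinitely many $y$ with $\omega(y)>q$, and for almost all of them $\omega(y)$ is only slightly greater than $q$. Such a string knows little about $q$, by Chaitin's argument for the randomness of $\Omega$~\cite{chaitin}:

\begin{lemma}\label{lem:chaitin}
There is a constant $c_0$ such that $K(q|y)\ge n-c_0$ whenever $q$ is rational and $q<\omega(y)<q+2^{-n}$.
\end{lemma}

\begin{proof}
Given $q$ and $y$, approximate the terms of $\omega(y)$ from below until finitely many of them are seen to have sum greater than $q$. Let $z$ be the first string whose term is not among these. Then $2^{-K(z|y)}<2^{-n}$, so $n<K(z|y)\le K(q|y)+O(1)$.
\end{proof}

We now arrange strings into groups so that any two members of a group determine $q$. A \emph{request} is a quadruple $(x_0,q,u,m)$, where $x_0$ is a string, $q$ is rational, and $u\ge0$ and $m\ge1$ are integers.

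\begin{lemma}\label{lem:design}
There is a partial computable function that answers some requests $(x_0,q,u,m)$ by tuples of distinct strings $(x_1,\ldots,x_m)$ in such a way that:

\textup{(i)}~$x_i>x_0$ and $\omega(x_i)>q$ for $i=1,\ldots,m$;

\textup{(ii)}~for different requests with the same $q$, the sets $\{x_1,\ldots,x_m\}$ are disjoint;

\textup{(iii)}~for any two different requests, the sets $\{x_0,\ldots,x_m\}$ share at most one element;

\textup{(iv)}~for fixed $q<L$, $u$ and $m$, the request is answered for almost all $x_0$.
\end{lemma}

\begin{proof}
Fix a computable injective coding of the triples $(q,u,m)$ by natural numbers, and consider only the requests in which this code is at most $x_0$. For each $q$, arrange these requests in a computable queue. At stage $s$, inspect in turn the first unanswered request in each of the first $s$ queues. Answer it if there are distinct $x_1,\ldots,x_m\le s$ for which (i) is verified within $s$ steps and which keep (ii) and (iii) true.

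Only (iv) needs a proof. Suppose that $q<L$ and that some request $(x_0,q,u,m)$ stays at the head of its queue forever. Call two strings \emph{acquainted} if they belong to the set $\{x'_0,\ldots,x'_{m'}\}$ of a request that is answered at some time. A string $y$ can belong to this set only if $x'_0\le y$, and we consider only finitely many such requests. So every string has finitely many acquaintances. There are infinitely many $y$ with $\omega(y)>q$, and the queue of $q$ has used finitely many of them. Hence among the others we can choose, one by one, distinct $x_1,\ldots,x_m>x_0$ so that no two of $x_0,\ldots,x_m$ are acquainted. This tuple is a legal answer at every sufficiently late stage, a contradiction.
\end{proof}

\begin{lemma}\label{lem:upper}
There is a constant $c_1$ such that for all $n,m$ and every rational $q$ with $L-2^{-n-c_1}<q<L$,
$$
n+e_m(n)\le K'(q)+O(\log(m+1)).
$$
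\end{lemma}

\begin{proof}
By (iii), an answered request can be found from any two of the strings $x_0,\ldots,x_m$. So there is a constant $c_2$ such that
\begin{equation}\label{eq:recover}
K(x_i|x_j)\ge\max\{K(q|x_j),\,K(q,u|x_j)\}-c_2\qquad\text{for } i\ne j.
\end{equation}
Put $c_1=c_0+c_2$, and fix $n$, $m$, $q$ as in the statement. Given $x_0$, let $u$ be the least number such that $K(q,u|x_0)\ge n+c_2$. Then $u\le2^{n+c_2}$, so by (iv) the request $(x_0,q,u,m)$ is answered if $x_0$ is large enough. Let $(x_1,\ldots,x_m)$ be the answer. Recall that all these strings are greater than $x_0$. For large $x_0$, the definition of $L$ and (F2) therefore give
$$
\omega(x_j)<q+2^{-n-c_1}\quad\text{and}\quad K(q|x_j)\le K'(q)+O(1)\qquad(j=0,\ldots,m).
$$

For $j\ge1$, Lemma~\ref{lem:chaitin} gives $K(q|x_j)\ge n+c_2$. In particular, $n\le K'(q)+O(1)$. Now \eqref{eq:recover} shows that $K(x_i|x_j)\ge n$ for $j\ge1$ and $i\ne j$. For $j=0$ the same bound follows from \eqref{eq:recover} and the choice of $u$.

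It remains to bound these complexities from above. For $j\ge1$, the string $x_j$ and the number $q$ determine the request by (ii), so $K(x_i|x_j)\le K(q|x_j)+O(\log(m+1))$. For $j=0$ we have $K(x_i|x_0)\le K(q,u|x_0)+O(\log(m+1))$. If $u=0$, then $K(q,u|x_0)\le K(q|x_0)+O(1)$. If $u>0$, then $K(q,u|x_0)\le K(q,u-1|x_0)+O(1)\le n+O(1)$ by the minimality of $u$. In all cases $K(x_i|x_j)\le K'(q)+O(\log(m+1))$.
\end{proof}

To finish, note that $1-L$ is lower semicomputable relative to $\mathbf 0'$. Indeed, $L<r$ if and only if there are a rational $r'<r$ and a number $N$ such that $\omega(y)\le r'$ for all $y>N$, and the oracle can decide the last condition. Apply Lemma~\ref{lem:upper} to $q=(\lfloor2^hL\rfloor-1)/2^h$, where $h=n+c_1+1$. This $q$ can be computed from $(1-L)[n]$ and $O(1)$ further bits, so $K'(q)\le n+E(n)+O(1)$ by (F4). This proves Theorem~\ref{th:main}(a).

\begin{remark}\upshape
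The proof shows that $K'(L[n])\ge n-O(1)$, so $L$ is random relative to $\mathbf 0'$. (For limit points of the fraction of halting programs, a similar fact is proved in~\cite{bds}.) It follows that the logarithmic term in Theorem~\ref{th:main}(b) cannot be replaced by a constant. Indeed, for every $j\ge1$ some prefix $L[n_0]$ is followed by $j+c_1$ zeros. Let $q$ be its value as a binary fraction. By Lemma~\ref{lem:upper}, $n+e(n)\le K'(q)+O(1)$ for $n_0\le n<n_0+j$. The $j$ corresponding strings $L[n]$ all have the value $q$, so the sum of $2^{-K'(L[n])}$ over them is $O(2^{-K'(q)})$ by the relativized coding theorem. Thus $K'(L[n])\ge K'(q)+\log j-O(1)$ for one of these $n$, and (F4) gives $E(n)-e(n)\ge\log j-O(1)$.
\end{remark}

\section{The lower bound}\label{sec:lower}

The construction above pays for an approximation to a real number that is random relative to $\mathbf 0'$. We now show that every way of finding partners has to pay for such an approximation. In the following game Alice will represent the machine $U$, and we play for Bob.

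\subsection{Game}

The parameters of the game are integers $M_1,M_2,\ldots\ge0$ and rationals $a_1,a_2,\ldots\in[0,1]$. Put
$$
\alpha_t=\sup_{s\ge t}a_s,\qquad\alpha=\lim_{t\to\infty}\alpha_t=\limsup_{s\to\infty}a_s.
$$
Define $N_t$ recursively: $N_t=0$ if $M_t=0$, and otherwise
$$
N_t=(B_t+2M_t)\,D_t^{2^t},\qquad\text{where}\quad B_t=2^t\sum_{v<t}2^vN_v,\quad D_t=2(t+1)4^t.
$$
The board is a bipartite graph, initially without edges. Its left part is the union of disjoint \emph{pools} $P_1,P_2,\ldots$, which are consecutive intervals of natural numbers, starting from $0$, of sizes $N_1,N_2,\ldots$. Its right part is a separate copy of the set of all strings. The players move in turn, forever.

In each move Alice draws finitely many edges, one after another; parallel edges are allowed. She gives each edge at a vertex of $P_t$ a \emph{cost} $k\in\{0,\ldots,t\}$. She must obey two rules:
\begin{itemize}
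\item[(A1)] for each left vertex, the sum of $2^{-k}$ over its edges is at most $1$ (so a vertex of $P_t$ has at most $2^t$ edges);
\item[(A2)] for each $t$, each right vertex has at most $2^t$ neighbors in $P_t$.
\end{itemize}

Bob keeps a rational weight $w(x,y)$, initially zero, for each left vertex $x$ and right vertex $y$. For each $t$ he also keeps a list $R_t$, initially empty. In each move he increases finitely many weights and appends finitely many entries to the lists. An entry of $R_t$ is a pair $(r,k)$ with $r$ rational and $k\in\{0,\ldots,t\}$. His rules are:
\begin{itemize}
\item[(B1)] for each right vertex $y$, its \emph{load} $\sum_xw(x,y)$ is at most $1$;
\item[(B2)] for each $t$, the sum of $2^{-k}$ over the entries of $R_t$ is at most $1$.
\end{itemize}

Consider the limit position. A vertex $x\in P_t$ is \emph{captured} if it has exactly as many edges as $R_t$ has entries, and the following holds for every $i$: if the $i$th edge at $x$ goes to $y$ and the $i$th entry of $R_t$ is $(r,k)$, then this edge has cost $k$ and
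\begin{equation}\label{eq:captured}
\alpha-w(x,y)\le r\le\alpha_t.
\end{equation}
Bob wins if every pool $P_t$ contains at least $M_t$ captured vertices. Informally, each edge at a captured vertex either receives a large weight in the reverse direction or yields a good approximation to $\alpha$.

\begin{lemma}\label{lem:game}
Bob has a winning strategy that is computable uniformly in the parameters.
\end{lemma}

We first derive Theorem~\ref{th:main}(b) from this lemma.

\subsection{From the game to complexities}

Alice's \emph{standard play} is as follows. For each $x\in P_t$ and each program $p$ of length at most $t$, she waits until $U(p,x)$ outputs some $y$ and she discovers that $K(x|y)\le t$. If this happens, she draws an edge from $x$ to $y$ of cost $|p|$. This play is computable, and both (A1) and (A2) follow from Kraft's inequality. Whenever $x\in P_t$ and both $K(x|y)$ and $K(y|x)$ are at most $t$, an edge of cost $K(y|x)$ eventually joins $x$ to $y$.

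\begin{lemma}\label{lem:strings}
Let $\alpha=1-\Omega'$. There are an integer $d\ge0$, distinct strings $z_1,z_2,\ldots$, reals $\alpha_t\to\alpha$, and uniformly enumerable lists $R_t$ of pairs $(r,k)$ with $k\le t$, satisfying \textup{(B2)}, with the following property. The strings $y$ such that $K(y|z_t)\le t$ and $K(z_t|y)\le t$ can be assigned to distinct positions in $R_t$ so that the entry $(r,k)$ assigned to $y$ satisfies
$$
k=K(y|z_t),\qquad\alpha-2^{d-K(z_t|y)}\le r\le\alpha_t.
$$
\end{lemma}

\begin{proof}
We need a computable sequence whose upper limit is $1-\Omega'$; the usual true stages argument provides one. Let $h_1,h_2,\ldots$ enumerate the halting set without repetitions. Run the machine that defines $\Omega'$ for $s$ steps with the oracle $\{h_1,\ldots,h_s\}$ on all programs of length at most $s$. Let $1-a_s$ be the sum of $2^{-|p|}$ over the programs $p$ that halt and query only numbers less than $h_s$. Each program that halts with the true oracle is counted for almost all $s$. For the infinitely many $s$ such that $h_s$ is less than all later terms, no other program is counted. Hence $\limsup a_s=1-\Omega'$.

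Take these $a_s$ and $M_t=1$ for all $t$, and let Bob's strategy play against the standard play of Alice. Let $z_t$ be a captured vertex of $P_t$. The limit weights are lower semicomputable, so (B1) and (F1) give $w(x,y)\le2^{d-K(x|y)}$ for some $d$. Assign to $y$ the position of an edge of cost $K(y|z_t)$ from $z_t$ to $y$, and use \eqref{eq:captured}.
\end{proof}

Fix $n$. Since the strings $z_t$ are distinct, for almost all $t$ there is a $y$ such that $K(y|z_t)$ and $K(z_t|y)$ lie in $[n,n+e(n)]$. For almost all $t$ we also have $t\ge n+e(n)$ and $\alpha_t\le\alpha+2^{-n}$. By (B2) and (F1), every entry $(r,k)$ of $R_t$ has complexity at most $k+O(1)$ given $t$. So Lemma~\ref{lem:strings} gives, for almost all $t$, a pair $(r,k)$ such that
\begin{equation}\label{eq:approx}
n\le k\le n+e(n),\qquad K(r,k|t)\le k+O(1),\qquad|r-(1-\Omega')|\le2^{d-n}.
\end{equation}
The string $\Omega'[n]$ can be computed from $r$, $n$ and $O(1)$ further bits. Given $k$, we can specify $n$ by the difference $k-n\le e(n)$. Thus for almost all $t$
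$$
K(\Omega'[n]\,|\,t)\le n+e(n)+2\log(e(n)+1)+O(1),
$$
where the constant depends neither on $n$ nor on $t$. By (F2) the same bound holds for $K'(\Omega'[n])$, and this is Theorem~\ref{th:main}(b).

\subsection{Winning strategy}

It remains to prove Lemma~\ref{lem:game}. If no two left vertices had a common neighbor, Bob's task for a single vertex $x$ would be easy. When an edge from $x$ to $y$ appears, he would write down the current load of $y$, and from then on he would give $x$ all the weight needed to bring this load up to the numbers $a_s$. A pool imitates such a vertex. Bob shrinks it repeatedly, keeping vertices that have the same history and do not compete for neighbors. (Grouping vertices by history is borrowed from the ``experience'' used in~\cite{msv}, where it serves to construct partners. A shrinking set of active vertices also appears in the game of~\cite{bauwens}.)

Bob maintains a set $Q_t\subseteq P_t$ of \emph{candidates}; initially $Q_t=P_t$. If $R_t$ currently has $j$ entries, each candidate will have at least $j$ edges, and the costs of its first $j$ edges will be those written in $R_t$. We say that the candidate \emph{owns} the right endpoints of these $j$ edges. Bob's move number $s$ has three phases.

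\emph{Cleaning.} For each $t\le s$, he removes from $Q_t$ every vertex that has a common neighbor with some vertex of $P_1\cup\dots\cup P_{t-1}$.

\emph{Promotion.} For each $t\le s$, let $j$ be the length of $R_t$. If $Q_t$ is nonempty and at least half of its elements have more than $j$ edges, Bob does the following.
\begin{itemize}
\item He keeps only the candidates that have more than $j$ edges.
\item He finds a most frequent cost $k$ of their $(j+1)$st edges, and keeps only the candidates for which this edge has cost $k$.
\item Among these he keeps a maximal subset in which no two vertices currently have a common neighbor.
\item He appends $(r,k)$ to $R_t$, where $r$ is the largest current load among the right endpoints of the $(j+1)$st edges of the remaining candidates.
\end{itemize}

\emph{Loading.} For each right vertex $y$ that has an owner $x$ and has load less than $a_s$, he increases $w(x,y)$ so that the load becomes $a_s$.

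\smallskip
In the loading phase the owner is unique. Indeed, two candidates of one pool cannot own the same vertex, because of the last promotion in that pool. Candidates of two different pools with indices at most $s$ cannot do so because of the cleaning. Candidates of the pools with indices greater than $s$ own nothing.

Rule (B1) holds since $a_s\le1$. Immediately after a promotion $Q_t$ is nonempty, and the costs in $R_t$ are costs of distinct edges at one vertex. So (B2) follows from (A1). In particular, there are at most $2^t$ promotions in $P_t$.

Let us count the candidates. By (A1) and (A2), a vertex of $P_t$ has common neighbors with at most $4^t$ vertices of $P_t$, itself included. So a promotion keeps at least the fraction $\frac12\cdot\frac1{t+1}\cdot4^{-t}=1/D_t$ of the candidates. The earlier pools have at most $\sum_{v<t}2^vN_v$ neighbors, so all cleanings together remove at most $B_t$ vertices from $Q_t$. Hence at all times
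$$
|Q_t|\ge N_tD_t^{-2^t}-B_t=2M_t
$$
for every $t$ with $M_t>0$. For such $t$, the set $Q_t$, the list $R_t$ and the edges at $P_t$ eventually stop changing. Since there is no further promotion, more than half of the final candidates have exactly as many edges as $R_t$ has entries. It suffices to show that each such candidate $x$ is captured.

Suppose that the $i$th edge at $x$ goes to $y$, and that the $i$th entry $(r,k)$ of $R_t$ was written at move $s_0$. The edge has cost $k$ by construction. When the entry was written, the load of $y$ was at most $r$. From that moment on $x$ owns $y$, so every later increase of this load goes to $w(x,y)$. The limit load is at least $\sup_{s\ge s_0}a_s\ge\alpha$. Therefore $w(x,y)\ge\alpha-r$.

Finally, $r$ is the load, at the promotion of move $s_0$, of some neighbor $y'$ of a candidate in $Q_t$. This candidate has just survived a cleaning, so at that moment $y'$ has no neighbors in earlier pools. All previous owners of $y'$ therefore belong to pools with indices at least $t$, and these pools own nothing before move $t$. So $r$ is either $0$ or some $a_s$ with $s\ge t$, and $r\le\alpha_t$. This establishes \eqref{eq:captured} and completes the proofs of Lemma~\ref{lem:game} and Theorem~\ref{th:main}.\qed

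\section{Computable error bounds}\label{sec:computable}

Error terms are normally written as explicit functions of $n$. The next theorem says exactly which of them make the prefix version of Vyugin's theorem true.

\begin{theorem}\label{th:computable}
Let $m\ge1$ be fixed, and let $f\colon\mathbb N\to\mathbb N$ be computable. Then $e_m(n)\le f(n)+O(1)$ if and only if $\sum_n2^{-f(n)}<\infty$.
\end{theorem}

For example, an error of $\log n+2\log\log n+O(1)$ is enough for all $n\ge2$, whereas $e(n)>\log n+\log\log n$ for infinitely many $n$.

\begin{proof}
If the series converges, then $K(n)\le f(n)+O(1)$, and we have seen that $e_m(n)\le K(n)+O(1)$ for fixed $m$.

For the converse we may add a constant to $f$ and assume that $e(n)\le f(n)$ for all $n$. Call $n$ \emph{final} if $n+f(n)<n'+f(n')$ for all $n'>n$. A final $n$ can be computed from $l=n+f(n)$, because it is the largest $n'\le l$ with $n'+f(n')\le l$. So for final $n$ we can use \eqref{eq:approx} more economically, specifying $n$ by the difference $l-k\ge0$. For almost all $t$ we get
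$$
K(\Omega'[n]\,|\,t)\le k+K(l-k)+O(1)\le l+O(1).
$$
By (F2), $E(n)\le f(n)+O(1)$ for all final $n$. By (F3), the sum of $2^{-f(n)}$ over the final $n$ is finite.

For an arbitrary $n$, let $n^*$ be the largest $n'\ge n$ with $n'+f(n')\le n+f(n)$. Then $n^*$ is final and $f(n)\ge f(n^*)+(n^*-n)$. So all the numbers $n$ with a given $n^*$ together contribute at most $2\cdot2^{-f(n^*)}$ to the series, and the series converges.
\end{proof}

\section{Strings with few symmetric neighbors}\label{sec:few}

One could try to save Vyugin's theorem by not prescribing the distance, asking only that the two conditional complexities be close to each other. For plain complexity such neighbors are plentiful. Applying Vyugin's theorem to different values of $n$, we see that for some constant $c$ the number of $y$ with $C(x|y),C(y|x)\le N$ and $|C(x|y)-C(y|x)|\le c$ is at least linear in $N$, for every $x$ that is complex enough in terms of $N$. For prefix complexity this number can be bounded independently of $N$, even if we impose only one of the two inequalities.

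\begin{theorem}\label{th:few}
There is a constant $b$ such that for every $N$ there are infinitely many strings $x$ with the following property: for every integer $c\ge0$, at most $b(c+1)^22^c$ strings $y$ satisfy
$$
K(x|y)\le N,\qquad K(y|x)\le N,\qquad K(y|x)\le K(x|y)+c.
$$
\end{theorem}

The bound is optimal up to a factor polynomial in $c$: when $N$ is large compared to $c$, the trivial neighbors $y=\langle x,u\rangle$ with $|u|\le c-O(\log c)$ satisfy all three inequalities.

\begin{proof}
We use the objects of Lemma~\ref{lem:strings}. Read a $t$-bit string $\sigma$ as a binary fraction, and let $g_c(\sigma)$ be the number of positions in $R_t$ whose entry $(r,k)$ satisfies $|\sigma-r|\le2^{c-k}$. Since $k\le t$, each position is counted for at most $2^{t+c-k+1}+1\le3\cdot2^{t+c-k}$ strings $\sigma$. By (B2), the average of $g_c$ over the $t$-bit strings is at most $3\cdot2^c$. So the function
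$$
G(\sigma)=\sum_{c\ge0}\frac{g_c(\sigma)}{(c+1)^22^c}
$$
is lower semicomputable and has average less than $8$ on the strings of each length.

Given $t$ and $i\ge2$, we can enumerate the $t$-bit strings with $G(\sigma)>2^i$, and there are fewer than $2^{t-i+3}$ of them. Such a string is determined by a self-delimiting code of $i$ followed by its index in this enumeration, written with exactly $t-i+3$ bits; the length of the index reveals $t$. So it has plain complexity at most $t-i+O(\log i)$. The number $\alpha=1-\Omega'$ is random relative to $\mathbf 0'$. By (F5), there is therefore a constant $i$ such that $G(\alpha[t])\le2^i$ for infinitely many $t$.

Given $N$, take any such $t$ with $t\ge N$ and $\alpha_t\le\alpha+2^{-N}$, and let $x=z_t$ and $\sigma=\alpha[t]$. Suppose that $y$ satisfies the three inequalities of the theorem, and let $(r,k)$ be the entry assigned to it. Then $k\le N$ and $K(x|y)\ge k-c$, so $|\alpha-r|\le2^{d+c-k}$. Since $|\sigma-\alpha|\le2^{-t}\le2^{-k}$, we get $|\sigma-r|\le2^{d+c+1-k}$. Different strings $y$ are assigned to different positions, so their number is at most
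$$
g_{c+d+1}(\sigma)\le2^i(c+d+2)^2\,2^{c+d+1}.
$$
Neither $i$ nor $d$ depends on $N$ or $c$.
\end{proof}

\section{Where constant precision ends}\label{sec:range}

So far we have no bound on the size of the counterexamples. We now show that, apart from strings of complexity at most $n+O(\log n)$, they first appear at complexity $2^n$, up to polynomial factors.

\begin{theorem}\label{th:range}
\textup{(a)}~There is a constant $b$ such that for every $n\ge2$ and every $x$ with
$$
n+b\log n\le K(x)\le2^n/n^b
$$
there is a $y$ for which both $K(x|y)$ and $K(y|x)$ lie in $[n-b,n+b]$.

\textup{(b)}~For every $c$ there are arbitrarily large $n$ and strings $x$ with
$$
2^n\le K(x)\le n^32^n
$$
such that there is no $y$ for which both $K(x|y)$ and $K(y|x)$ lie in $[n-c,n+c]$.
\end{theorem}

The proof of (a) is the argument of Romashchenko and Shen~\cite[Theorem~1]{rs}. They state it for plain complexity and for $C(x)$ polynomial in $n$, so we check that it works in our setting.

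\begin{proof}
(a) Let $h=n+\lceil a\log n\rceil$. We choose the constant $a$ large, and then $b$ much larger. The assumption implies $n\ge b$, so we may assume that $n$ is large and $h\le2n$. The constants in the $O$-notation below do not depend on $a$ and $b$.

We have $C(x)\ge h$, since otherwise $K(x)\le h+O(\log n)<n+b\log n$. Let $p$ be the first plain description of $x$ of length $C(x)$ that is found when all programs of this length are run in parallel. It is determined by $x$ and $C(x)$, so
$$
K(p|x)\le\log C(x)+O(\log n)\le n-b\log n+O(\log n).
$$
Choose a string $z$ of length $h$ with $K(z|p)\ge h$. For $0\le i,j\le h$, let $p_i$ be $p$ without its last $i$ bits, and let $y_{ij}$ be the pair formed by $p_i$ and the first $j$ bits of $z$. Both $K(x|y_{ij})$ and $K(y_{ij}|x)$ change by $O(1)$ when $i$ or $j$ changes by $1$. On three sides of the square of indices we have
\begin{align*}
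K(x|y_{0j})&=O(1)<n,\\
K(y_{i0}|x)&\le K(p|x)+O(\log n)<n,\\
K(y_{ih}|x)&\ge K(z|p)-O(1)>n.
\end{align*}
For the fourth side, put $v=p_h$. Then $K(x|v)\le h+O(\log n)$. We can describe $x$ by the length of a shortest program for $x$ given $v$, this program, and $v$. Since $|v|=C(x)-h$, it follows that $K(x|v)\ge h-O(\log n)$. By the choice of $z$, both $K(z|v)$ and $K(z|x,v)$ equal $h+O(\log n)$. All complexities in the symmetry of information identity
$$
K(x|v)+K(z|x,v)=K(z|v)+K(x|z,v)+O(\log n)
$$
are $O(n)$, which justifies its error term. We conclude that
$$
K(x|y_{hj})\ge K(x|z,v)-O(\log n)\ge h-O(\log n)>n.
$$
Cut each cell of the grid into two triangles, and extend the two functions $K(x|y_{ij})$ and $K(y_{ij}|x)$ affinely to each triangle. By the Poincar\'e--Miranda theorem, the four boundary inequalities give a point of $[0,h]^2$ where both extensions equal $n$. A nearest grid point gives the required $y$.

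\smallskip
(b) It is enough to consider large $c$ and to find a suitable $n\ge c$. Let $t=2^{2^{3c}}$. Consider the game of Section~\ref{sec:lower} with $M_t=2^{2^t}$ and $M_v=0$ for $v\ne t$, and with a computable sequence $a_s$ that increases to $\Omega$. Then $\alpha=\alpha_t=\Omega$ and $\log N_t=O(t2^t)$. Let Bob's strategy play against the standard play of Alice. Among the $M_t$ captured vertices there is a string $x$ with $K(x)\ge2^t$, and $K(x)=O(t2^t)$ since $x<N_t$.

The whole play is computable from $c$. So (F1) gives $w(x,y)\le2^{-K(x|y)+O(\log c)}$ for all $y$, and $K(r,k)\le k+O(\log c)$ for all entries $(r,k)$ of $R_t$.

Call $n\in[c,t-c]$ \emph{good} if for some $y$ both $K(x|y)$ and $K(y|x)$ lie in $[n-c,n+c]$. For a good $n$, condition \eqref{eq:captured} gives an entry $(r,k)$ with $|k-n|\le c$ and $|r-\Omega|\le2^{-(n-c)+O(\log c)}$. This entry and $O(\log c)$ further bits determine $\Omega[n-c]$, so
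$$
K(\Omega[n-c])\le(n-c)+2c+O(\log c).
$$
By (F3), at most $2^{2c+O(\log c)}$ numbers $n$ satisfy this inequality. For large $c$ this is less than $2^{3c}=\log t$. Hence some $n$ with $t-c-\log t\le n\le t-c$ is not good. For this $n$ we have $2^n\le K(x)=O(t^22^c2^n)$. Since $t\le2n$ and $2^c\le\log t$, we get $K(x)\le n^32^n$ when $c$ is large.
\end{proof}

\end{document}
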